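# Exact Limits of Global Factor Recovery in the Multilevel Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel matrix factor model uses two kinds of structure: the groups share their global factors, and each group has separate row and column loadings. We determine what each is worth when the number of groups $M$ is proportional to the number of dates $T$, the errors are Gaussian, and the local factors have arbitrary strength. The answer depends on two explicit numbers, $\beta$ and $\kappa$. The detection threshold for the global factors is exactly $\max(\beta,\kappa)=1$. The threshold for recovering their whole span with arbitrarily small error is exactly $\kappa=1$, and procedures that vectorize the data never achieve such recovery on this scale. For isotropic $k_1\times k_2$ factors we find the best possible accuracy in closed form. A new polynomial-time estimator attains it when $\kappa<1$, and at every signal strength when $M\ge 2k_1k_2T$. It strictly improves on principal components even when no loading can be estimated at all.

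*Keywords:* Matrix-variate time series; Multilevel factor model; Weak factors; Phase transition

## 1 Introduction

Panels that record a matrix at each date are now common in finance and macroeconomics. Wang et al. (2019) described them by a factor model with separate row and column loadings. Yu et al. (2022) and Han et al. (2024) developed sharper estimators. For grouped vector data, Choi et al. (2018) and Andreou et al. (2019) separated global factors from local ones. Zhang et al. (2023) joined the two ideas in the multilevel matrix factor model, and Liu et al. (2026) added main effects.

The case for this model rests on two claims: pooling the groups helps, and keeping the matrix form helps. The existing theory gives sufficient conditions and convergence rates. It does not say how weak a global factor may be, which of the two structures makes it visible, or how much accuracy vectorization loses.

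In this paper we answer these questions with exact constants, in the regime $M\asymp T$ where the two structures compete. A number $\beta$ measures the gain from pooling, and a number $\kappa$ measures the gain from the matrix form. For any ranks and any nonsingular factor covariance, there are three phases.

- If $\beta<1$ and $\kappa<1$, the global factors cannot be detected.
- If $\kappa<1<\beta$, they can be partly recovered, although no group's loadings can be.
- If $\kappa>1$, their whole span can be recovered, including its weakest directions.

For isotropic factors we also find the best accuracy in the middle phase, and attain it in polynomial time.

Several earlier results are close to ours. Richard and Montanari (2014) and Zhang and Xia (2018) studied the orders of the statistical and computational thresholds for a single tensor. Montanari and Wu (2022) studied a very wide factor model with independent loading rows. They found a phase in which only the factors are estimable, and in which the loading distribution matters only through its second moment. The value $\beta=1$ is the spectral threshold of that model. We show that the reduction to second moments fails for row-column loadings.

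If the factors are known, one group forms a multi-view spiked model, and $\kappa=1$ is a threshold of the kind studied by Yang et al. (2026) and Du et al. (2026). Reeves (2020) and Tabanelli et al. (2025) also treat a fixed number of coupled observations. Here the factors are unknown and the number of groups diverges. Onatski et al. (2013) and Johnstone and Onatski (2020) showed that a spike too weak to produce an outlying eigenvalue still carries a bounded amount of information. Our estimator accumulates that information over groups.

The proofs use the second moment method (Perry et al., 2018), an inequality of Haagerup (1985), cycle statistics (Banerjee and Ma, 2018), and the area argument of Deshpande et al. (2017). The iteration follows the idea of approximate message passing (Bayati and Montanari, 2011), with nested cross-fitting in place of the usual correction term.

Section 2 introduces the model and Section 3 the procedures. Section 4 states the theorems, Section 5 evaluates them numerically, and Section 6 concludes. Proofs are in the Appendix.

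We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_{(s)}$ for the spectral, Frobenius and Schatten-$s$ norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The set of $d\times k$ matrices with orthonormal columns is $\mathbb V(d,k)$. A standard Gaussian array has independent $N(0,1)$ entries. "W.h.p." means with probability tending to one.

## 2 The multilevel matrix factor model with many groups

We observe the $N\times p$ matrices

$$X_{mt}=R_mG_tC_m'+\Gamma_mF_{mt}\Lambda_m'+E_{mt},\qquad m\le M,\ t\le T. \tag{1}$$

The global factor $G_t$ is $k_1\times k_2$, and the local factor $F_{mt}$ is $r_{m1}\times r_{m2}$. We take $R_m\in\mathbb V(N,k_1)$ and $C_m\in\mathbb V(p,k_2)$, so that $G_t$ carries the signal strength.

Put $K=k_1k_2$, $n=\sqrt{Np}$ and $\alpha=\lim M/T$. Let $\mathbf G$ be the $T\times K$ matrix with rows $\operatorname{vec}(G_t)'$, and write

$$\mathbf G=\sqrt n\,QS_T^{1/2},\qquad Q\in\mathbb V(T,K),\qquad S_T=\mathbf G'\mathbf G/n\to S .$$

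Let $H_1,\dots,H_K$ be the $k_1\times k_2$ matrices whose vectorizations are the columns of $S^{1/2}$. For a $K\times K$ matrix $\rho$, define

$$\Theta(\rho)=\sum_{i,j}\rho_{ij}H_i\otimes H_j,\qquad \beta=\alpha\|S\|_2^2,\qquad \kappa=\|\Theta(I)\|_2^2 . \tag{2}$$

The *accuracy* of an estimator $\hat Q\in\mathbb V(T,K)$ is $\mathcal A(\hat Q)=\|\hat Q'Q\|_F^2/K$. It equals one minus the squared subspace distance used by Zhang et al. (2023).

**Interpretation:** The matrix $\Theta(I)$ is the limit of $n^{-1}\sum_tG_t\otimes G_t$. It has the same entries as $S$, rearranged so that rows are paired with rows and columns with columns. Thus $\beta$ grows with the number of groups and ignores the matrix form. The number $\kappa$ depends on the matrix form and ignores the number of groups.

**Remark 1:** If $S$ is the Kronecker product of a column and a row covariance, then $\kappa=\|S\|_F^2$. Every factor then contributes to $\kappa$, while only the strongest contributes to $\beta$. We call the factors *isotropic* if $S=\theta I_K$, which is automatic when $K=1$. In that case

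$$\kappa=K\theta^2,\qquad \beta=a\kappa,\qquad a:=\alpha/K .$$

**Remark 2:** In terms of the strength exponents $\delta_1,\delta_2$ of Zhang et al. (2023), our scale is $T\asymp N^{\delta_1-1/2}p^{\delta_2-1/2}$. Their theory, for a fixed number of groups, requires $T\gg N^{2\delta_1}p^{2\delta_2}$.

## 3 Estimation Procedures

The procedures use $k_1$, $k_2$, $S$ and an upper bound $r$ on the local ranks.

### 3.1 Removal of the local factors

Let $\gamma=T^{-1/4}$, and generate standard Gaussian arrays $E^{(1)}$ and $E^{(2)}$. Form

$$X^{(1)}=\sqrt\gamma X+\sqrt{1-\gamma}\,E^{(1)},\qquad X^{(2)}=\sqrt{1-\gamma}\,X-\sqrt\gamma E^{(1)} .$$

Let $\hat P_m$ project on the leading $r+k_1$ left singular vectors of $(X^{(1)}_{m1},\dots,X^{(1)}_{mT})$. Replace $X_{mt}$ by $(I-\hat P_m)X^{(2)}_{mt}+\hat P_mE^{(2)}_{mt}$.

All later steps use these cleaned data. We write $\mathbf X_m$ for the $Np\times T$ matrix with columns $\operatorname{vec}(X_{mt})$, and $X_m(x)=\sum_tx_tX_{mt}$ for $x\in\mathbb R^T$.

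### 3.2 Principal components and a search estimator

The principal components estimator consists of the leading $K$ eigenvectors of

$$\mathcal W=\Big(\sum_m\mathbf X_m'\mathbf X_m-MNp\,I_T\Big)\Big/\big(n\sqrt{MT}\big).$$

For the search estimator, fix an integer $\ell\ge2$. For a list $Y=(Y_1,\dots,Y_K)$ of $N\times p$ matrices, define the polynomials

$$\pi(Y)=\Big\|\sum_iH_i\otimes Y_i\Big\|_{(2\ell)}^{2\ell},\qquad \pi^\circ(Y)=\mathbb E_Z\,\pi(Y+\sqrt{-1}\,Z).$$

Here $Z$ is standard Gaussian, and $\pi$ is extended to complex arguments as a polynomial. Thus $\pi^\circ$ replaces each monomial by the corresponding Hermite polynomial. Set

$$U(\tilde Q)=\operatorname{median}_{m\le M}\ n^{-\ell}\pi^\circ\big(X_m(\tilde Q_{\cdot1}),\dots,X_m(\tilde Q_{\cdot K})\big).$$

The search estimator maximizes $U$ over a spectral-norm $\delta$-net of $\mathbb V(T,K)$ with at most $(3/\delta)^{KT}$ points. The maximum serves as a test statistic. The search takes time exponential in $T$.

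### 3.3 A polynomial-time estimator for isotropic factors

Let $\mathsf e_1,\dots,\mathsf e_K$ be the $k_1\times k_2$ matrix units. Put $N_*=k_1N$, $p_*=k_2p$ and $n_*=\sqrt K\,n$. For $0<c<1$ define

$$\mathcal Y_m(\tilde Q)=\sum_i\mathsf e_i\otimes X_m(\tilde Q_{\cdot i}),\qquad W_c(\mathcal Y)=\mathcal Y(zI-\mathcal Y'\mathcal Y)^{-1},\qquad z=N_*+p_*+n_*(c+1/c).$$

We set $W_c=0$ if its spectral norm exceeds $c_0n^{-1/2}$, where $c_0$ is a large constant. The $N\times p$ block of $W$ in position $\mathsf e_i$ is written $W^i$.

Fix a number of folds $B$. Reserve $\lfloor M/B\rfloor$ groups, and multiply every $\mathbf X_m$ on the right by the same uniformly random orthogonal matrix. For a set $\mathcal I$ of groups and a set $\mathcal J$ of dates, define $\hat Q_d(\mathcal I,\mathcal J)\in\mathbb V(|\mathcal J|,K)$ recursively.

**Step 1:** $\hat Q_0(\mathcal I,\mathcal J)$ is the principal components estimator of this subpanel, multiplied on the right by a $K\times K$ orthogonal matrix.

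**Step 2:** Split $\mathcal I$ into $B$ nearly equal folds $\mathcal I_e$, and $\mathcal J$ into $B$ nearly equal folds $\mathcal J_f$. For $m\in\mathcal I_e$, use only the dates in $\mathcal J\setminus\mathcal J_f$ to compute

$$W_{mf}=W_c\Big(\mathcal Y_m\big(\hat Q_d(\mathcal I\setminus\mathcal I_e,\mathcal J\setminus\mathcal J_f)\big)\Big),$$

where the constant $c$ depends on $d$.

**Step 3:** For $t\in\mathcal J_f$ put $s_{ti}=\sum_{m\in\mathcal I}\langle W^i_{mf},X_{mt}\rangle$. With $\mathbf s=(s_{ti})$, set $\hat Q_{d+1}(\mathcal I,\mathcal J)=\mathbf s(\mathbf s'\mathbf s)^{-1/2}$.

Run the recursion to a fixed depth on the unreserved groups and all dates. Let each orthogonal matrix in Step 1 range over a net of mesh $1/\log T$. This gives $(\log T)^{O(1)}$ candidates. Return the one that maximizes $\sum_m\|\mathbf X_m\hat Q\|_F^2$, where the sum runs over the reserved groups.

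## 4 Theoretical Properties

**Condition 1.** $T,N,p\to\infty$, $M/T\to\alpha\in(0,\infty)$, $N/p$ has a finite positive limit, and $\log N=o(T)$. The numbers $k_1,k_2,r$ are fixed.

**Condition 2.** The errors form a standard Gaussian array.

**Condition 3.** $R_m$ and $C_m$ are uniformly distributed, and $S_T\to S\succ0$ in probability.

**Condition 4.** $r_{m1},r_{m2}\le r$. The projection $\Pi_m$ of $\mathbb R^T$ on the span of the local factor series of group $m$ satisfies $\max_m\|\mathbb E\Pi_m\|_2=O(1/T)$.

**Condition 5.** The matrix $\mathbf G$, the $2M$ global loadings, the $M$ local components and the errors are mutually independent.

The dynamics of the global factors are unrestricted, and so are the sizes of $\Gamma_m$ and $\Lambda_m$. Condition 4 holds, for example, for stationary Gaussian local factors whose spectral densities are uniformly bounded above and away from zero.

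We call the global factors *Gaussian* if the $\operatorname{vec}(G_t)$ are independent $N(0,nS/T)$ vectors. Impossibility for Gaussian factors implies impossibility in the minimax sense. A test of $\mathbf G=0$ is *consistent* if both error probabilities tend to zero. The local components are present under both hypotheses.

**Theorem 1.** *Under Conditions 1–5, the following hold.*

*(i) If $\beta<1$, $\kappa<1$ and the factors are Gaussian, then no test is consistent, and $\mathbb E\mathcal A(\hat Q)\to0$ for every estimator.*

*(ii) If $\beta>1$, the largest eigenvalue of $\mathcal W$ gives a consistent test. Principal components have accuracy at least $(1-1/\beta)/K-o_p(1)$. For isotropic factors their accuracy tends to $1-1/\beta$.*

*(iii) If $\kappa>1$, then for each $\varepsilon>0$ there are $\delta$ and $\ell$ such that the search gives a consistent test and $\mathcal A(\hat Q)\ge1-\varepsilon$ w.h.p.*

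*(iv) If $\kappa<1$ and the factors are Gaussian, there is $\varepsilon>0$ such that every estimator has $\mathcal A(\hat Q)\le1-\varepsilon$ w.h.p.*

The two structures therefore do not reinforce each other for detection. If each is insufficient alone, so is their combination. When $\beta<\kappa$ and the signal is scaled up, the best accuracy jumps from 0 to 1 at $\kappa=1$.

**Theorem 2.** *Under Conditions 1–5, if $\kappa<1$, then $\mathbb E\|\hat R'R_m\|_F^2\to0$ for every estimator $\hat R\in\mathbb V(N,k_1)$, even one that knows $\mathbf G$. If the factors are isotropic and $\kappa>1$, there is an estimator that does not know $\mathbf G$ and keeps $\|\hat R'R_m\|_F$ bounded away from zero w.h.p. The same statements hold for $C_m$.*

Call a procedure *vectorized* if it depends only on the Gram matrices $\mathbf X_m'\mathbf X_m$ of the original data. Pooled principal components and canonical correlations of groupwise principal components are examples.

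**Theorem 3.** *Assume Conditions 1–5, no local factors, and $\mathbf G=\sqrt nQS^{1/2}$ with $Q$ uniform. The following hold for every value of $\kappa$.*

*(i) Vectorized procedures obey the conclusion of Theorem 1(i) whenever $\beta<1$. They obey the conclusion of Theorem 1(iv) for every $\beta$.*

*(ii) If $\beta<1$, there are $\delta,c_1>0$ such that, for large $T$, every polynomial $f$ of the data with degree at most $\delta T$ satisfies $|\mathbb Ef|\le c_1(\mathbb E_0f^2)^{1/2}$. Here $\mathbb E_0$ refers to $\mathbf G=0$.*

Part (ii) is the usual low-degree evidence that detection is computationally hard when $\beta<1<\kappa$.

For isotropic factors with $\beta>1$, let $q_*$ be the smallest root in $(0,1)$ of $\kappa(q^2-aq+a)=1$, that is,

$$q_*=\tfrac12\Big(a-\sqrt{a^2-4a+4/\kappa}\Big). \tag{3}$$

Put $q_*=1$ if there is no root in $(0,1)$. Put $q_*=0$ if $\beta\le1$.

**Theorem 4.** *Assume Conditions 1–5, isotropic factors and $\beta>1$. Then $q_*>1-1/\beta$. For each $\varepsilon>0$, the constants in Section 3.3 can be chosen so that the estimator runs in polynomial time and has $\mathcal A(\hat Q)\ge q_*-\varepsilon$ w.h.p. Moreover, $q_*=1$ if $a\ge2$ and $\kappa\ge1$, or if $a<2$ and $\kappa>4/\{a(4-a)\}$.*

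**Theorem 5.** *Assume Conditions 1–5, isotropic Gaussian factors and $\kappa<1$. Then $\limsup\mathbb E\mathcal A(\hat Q)\le q_*$ for every estimator.*

For isotropic factors the best accuracy is thus $q_*$ when $\kappa<1$, and 1 when $\kappa>1$. The matrix form lowers the detection threshold exactly when $\alpha<k_1k_2$. It raises the attainable accuracy whenever $\max(\beta,\kappa)>1$. When $\alpha\ge2k_1k_2$, the best accuracy is always attainable in polynomial time.

## 5 Numerical Illustration

The table evaluates the limiting accuracies of Section 4 for isotropic factors. No simulation is involved.

| $a$ | $\kappa$ | $\beta$ | Principal components | Section 3.3 | Best possible |
|---|---|---|---|---|---|
| 0.5 | 0.90 | 0.45 | 0 | – | 0 |
| 0.5 | 1.10 | 0.55 | 0 | – | 1 |
| 1 | 1.20 | 1.20 | 0.167 | 0.211 | 1 |
| 1 | 1.40 | 1.40 | 0.286 | 1 | 1 |
| 2 | 0.90 | 1.80 | 0.444 | 0.667 | 0.667 |
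| 2 | 0.99 | 1.98 | 0.495 | 0.899 | 0.899 |
| 2 | 1.10 | 2.20 | 0.545 | 1 | 1 |

At $a=2$ and $\kappa=0.99$, every estimator of a loading space is asymptotically orthogonal to the truth. Knowing only that the loadings have row-column form still raises the accuracy from 0.495 to 0.899.

## 6 Conclusion

Two spectral norms of the same array of second moments determine when the global factors of model (1) can be detected and when they can be recovered. For isotropic factors the best accuracy solves a quadratic equation.

The results assume Gaussian errors, uniformly oriented global loadings and a known $S$. Three questions remain open. The first is the best accuracy in the middle phase for general $S$. The second is the positive half of Theorem 2 for general $S$. The third is whether a polynomial-time method can exceed $q_*$ when $a<2$ and $1<\kappa<4/\{a(4-a)\}$.

## Appendix: Proofs

For positive statements we condition on $\mathbf G$. By the subsequence criterion, we may treat it as deterministic with $S_T\to S$.

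For impossibility statements we omit the local components, since adding them is an independent randomization of the data. With Gaussian factors, $Q$ is uniform and independent of $S_T$. We condition on $S_T$ except in the proof of Theorem 5. The symbol $\mathbb E_0$ refers to pure noise.

We often use the bound of Davidson and Szarek (2001). For $d\ge k$, the singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$.

**Lemma 1.** *For every complex $\rho$ and integer $\ell\ge1$,*

$$\|\Theta(\rho)\|_2\le\sqrt\kappa\,\|\rho\|_2,\qquad \|\Theta(\rho)\|_{(2\ell)}^{2\ell}\le\|S\|_2^2\,\kappa^{\ell-1}\|\rho\|_{(2\ell)}^{2\ell}.$$

*If $\rho$ is real, $\|\rho\|_2\le1$ and $\|\Theta(\rho)\|_2=\sqrt\kappa$, then $\rho$ is orthogonal.*

*Proof.* The first bound is Haagerup's inequality. We prove it because we need its equality case. We have

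$$\|\Theta(\rho)\|_2=\max_{x,y}\Big|\sum_{i,j}\rho_{ij}\operatorname{tr}(x^*H_iyH_j')\Big|,$$

where $x$ and $y$ are square matrices of unit Frobenius norm. By the singular value decomposition, $x=x_1x_2^*$ and $y=y_1y_2^*$ with $\|x_sx_s^*\|_F=\|y_sy_s^*\|_F=1$ for $s=1,2$. Put $A_{si}=x_s^*H_iy_s$. Then

$$\sum_i\|A_{si}\|_F^2=\operatorname{tr}\Big(x_sx_s^*\sum_iH_iy_sy_s^*H_i'\Big)\le\sqrt\kappa. \tag{4}$$

The sum being maximized equals $\sum_{i,j}\rho_{ij}\operatorname{tr}(A_{1i}A_{2j}^*)$. Its modulus is at most

$$\Big(\sum_i\|A_{1i}\|_F^2\Big)^{1/2}\Big(\sum_i\Big\|\sum_j\bar\rho_{ij}A_{2j}\Big\|_F^2\Big)^{1/2}\le\sqrt\kappa\,\|\rho\|_2. \tag{5}$$

The entries of $\Theta(\rho)$ are those of $S^{1/2}\rho S^{1/2}$, so $\|\Theta(\rho)\|_F\le\|S\|_2\|\rho\|_F$. We now use the Riesz–Thorin theorem for Schatten classes (Simon, 2005, Chapter 2). A linear map with norm $u$ on the class of order 2 and norm $v$ on the class of order $\infty$ has norm at most $u^{1/\ell}v^{1-1/\ell}$ on the class of order $2\ell$. This gives the second bound.

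In the equality case, (4) is an equality. Hence

$$\sum_iH_iy_2y_2^*H_i'=\sqrt\kappa\,x_2x_2^*,\qquad \sum_iH_i'x_2x_2^*H_i=\sqrt\kappa\,y_2y_2^* .$$

Since $S\succ0$, the $H_i$ span all $k_1\times k_2$ matrices, so both left sides are positive definite. Thus $x_2$ and $y_2$ are invertible, and the $A_{2j}$ are linearly independent. Equality in (5) then forces $\rho'\rho=I$. ∎

For a finite list $A=(A_i)$ of $k_1\times k_2$ matrices, let $L_A$ be the likelihood ratio of $(\sqrt nRA_iC'+Z_i)_i$ against standard Gaussian noise $(Z_i)_i$, with $R$ and $C$ uniform. Gaussian integration gives

$$\mathbb E_0L_AL_{\tilde A}=\mathbb Ee^\omega,\qquad \omega=n\operatorname{vec}(\tilde R'R)'\,\Xi\,\operatorname{vec}(\tilde C'C),\qquad \Xi=\sum_iA_i\otimes\tilde A_i, \tag{6}$$

where $(\tilde R,\tilde C)$ is an independent copy of $(R,C)$.

**Lemma 2.** *There is $\varsigma_n\to1$ such that $\mathbb Eg(\omega)\le\mathbb Eg(\varsigma_n\zeta'\Xi\tilde\zeta)$ for all convex $g$, where $\zeta,\tilde\zeta$ are independent standard Gaussian vectors. In particular, $\mathbb Ee^\omega\le\det(I-\varsigma_n^2\Xi'\Xi)^{-1/2}$ if $\varsigma_n\|\Xi\|_2<1$.*

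*Proof.* Write a standard Gaussian $d\times k$ matrix as $Z=V(Z'Z)^{1/2}$. The factor $V$ is uniform and independent of $Z'Z$. Therefore

$$\mathbb E(Z\mid V)=\nu_dV,\qquad \nu_d^2/d\to1. \tag{7}$$

Apply Jensen's inequality to $\tilde R$ and then to $\tilde C$, with $\varsigma_n=n/(\nu_N\nu_p)$. ∎

**Proof of Theorem 1(i) and (iv).** Let $L_Q$ be the likelihood ratio of all groups given $Q$. Let $\tilde Q$ be an independent copy of $Q$, and put $\rho=Q'\tilde Q$. Define $\bar\Theta$ and $\bar\kappa$ by (2) from $\bar S=\varsigma_nS_T$. For large $T$ we have $\bar\kappa<1$, so Lemmas 2 and 1 give

$$\mathbb E_0L_QL_{\tilde Q}\le\exp\Big\{\frac M2\sum_{\ell\ge1}\frac1\ell\|\bar\Theta(\rho)\|_{(2\ell)}^{2\ell}\Big\}\le\det(I-\rho'\rho)^{-M\|\bar S\|_2^2/2}. \tag{8}$$

The determinant is Wilks' statistic. It is a product of independent $\mathrm{Beta}\{(T-K-i+1)/2,\,K/2\}$ variables, $i\le K$ (Anderson, 2003, Section 8.4). Hence

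$$\mathbb E\det(I-\rho'\rho)^{-bT/2}\to(1-b)^{-K^2/2}\qquad(0<b<1). \tag{9}$$

If $\beta<1$, then (8) and (9) show that $\mathbb E_QL_Q$ has a bounded second moment. So no test is consistent. By Cauchy–Schwarz,

$$\mathbb E\|\hat Q'Q\|_F^2=\mathbb E_0\big\langle\hat Q\hat Q',\mathbb E_Q(L_QQQ')\big\rangle\le\sqrt K\,\big\{\mathbb E\big(\|\rho\|_F^2\,\mathbb E_0L_QL_{\tilde Q}\big)\big\}^{1/2}.$$

This tends to zero by Hölder's inequality and (9), because $\rho$ is bounded and tends to zero in probability. This proves (i).

For (iv), the first bound in (8) gives $\mathbb E_0L_Q^2\le c_1^M$ for a constant $c_1$. If $\mathcal A(\hat Q)>1-\varepsilon$, then $\det(I-Q'\hat Q\hat Q'Q)\le\varepsilon^K$ by the arithmetic-geometric mean inequality. Under pure noise $\hat Q$ is independent of $Q$, so (9) with $b=1/2$ gives this event probability $O(\varepsilon^{KT/4})$. By Cauchy–Schwarz its true probability is $O(c_1^{M/2}\varepsilon^{KT/8})$. This tends to zero for small $\varepsilon$. ∎

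**Lemma 3.** *The cleaned data have the form $R_mG_tC_m'+\Delta_{mt}+E_{mt}$, where $E$ is a new standard Gaussian array independent of the other terms. The triples $(R_m,C_m,\Delta_m)$ are independent across $m$. The columns of $\Delta_{m1},\dots,\Delta_{mT}$ lie in a common space of dimension at most $2(r+k_1)$. With $\boldsymbol\Delta$ the stacked $MNp\times T$ matrix,*

$$\max_m\sup_{\|x\|_2=1}\mathbb E\|\Delta_m(x)\|_F^2=o(n),\qquad \mathbb E\|\boldsymbol\Delta\|_2^2=o(Mn). \tag{10}$$

*All of this also holds when $\mathbf G=0$.*

*Proof.* The noises in $X^{(1)}$ and $X^{(2)}$ are independent standard Gaussian arrays. This gives the structural claims, with

$$\Delta_{mt}=\sqrt{1-\gamma}\,(I-\hat P_m)\Gamma_mF_{mt}\Lambda_m'+\{\sqrt{1-\gamma}\,(I-\hat P_m)-I\}R_mG_tC_m'.$$

*The local term.* Write the $N\times pT$ matrix that defines $\hat P_m$ as signal plus noise, $A+Z$. Let $P$ be a projection of rank $r+k_1$ with $PA=A$. The inequality $\|\hat P_m(A+Z)\|_F\ge\|P(A+Z)\|_F$ rearranges to

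$$\|(I-\hat P_m)A\|_F^2\le-2\langle(I-\hat P_m)A,Z\rangle+\langle\hat P_m-P,\ ZZ'-pT\,I\rangle .$$

Let $P_A$ project on the row space of $A$. It follows that

$$\|(I-\hat P_m)A\|_F^2\le4\|ZP_A\|_F^2+4(r+k_1)\|ZZ'-pT\,I\|_2 .$$

Given the signal, the right side has $L^8$ norm $O(n\sqrt T)$, whatever the size of $A$.

Let $D_m$ have columns $\operatorname{vec}\{(I-\hat P_m)\Gamma_mF_{mt}\Lambda_m'\}$. Divide the last bound by $\gamma$ and use $\|\mathbf G\|_F^2=O(n)$. This shows that $\|D_m\|_F^2$ has conditional $L^8$ norm $O(nT^{3/4})$. Since $D_m'D_m\preceq\|D_m\|_F^2\Pi_m$, Condition 4 gives $\|\mathbb ED_m'D_m\|_2=O(nT^{-1/4})$.

For independent positive semidefinite $T\times T$ matrices $V_m$, Tropp (2016, Theorem 5.1) gives

$$\mathbb E\Big\|\sum_mV_m\Big\|_2\le2\Big\|\sum_m\mathbb EV_m\Big\|_2+O(\log T)\,\mathbb E\max_m\|V_m\|_2 .$$

For $V_m=D_m'D_m$ the right side is $O(MnT^{-1/4}+nT^{7/8}\log T)=o(Mn)$.

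*The global term.* Its squared Frobenius norm, summed over $t$, is $O\{n(\gamma^2+\|\hat P_mR_m\|_F^2)\}$. Compare the joint law of the signals and $X_m^{(1)}$ with the law in which the global term is deleted from $X_m^{(1)}$. The Kullback–Leibler divergence is $\gamma\|\mathbf G\|_F^2/2=o(N)$.

Under the second law $R_m$ is independent of $\hat P_m$, so $\exp(N\|\hat P_mR_m\|_F^2/4)$ has bounded mean by (7). For any laws $\mathbb P_1,\mathbb P_2$ and function $\varphi$,

$$\mathbb E_1\varphi\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log\mathbb E_2e^\varphi. \tag{11}$$

Hence $\mathbb E\|\hat P_mR_m\|_F^2=o(1)$ uniformly in $m$. Both bounds in (10) follow. ∎

**Lemma 4.** *If $\mathbf G=0$, then $\lambda_1(\mathcal W)\to2$ in probability. If $\beta>1$, then $\lambda_1(\mathcal W)\to\sqrt\beta+1/\sqrt\beta$, and the leading eigenvector satisfies $\|Q'w_1\|_2^2\ge1-1/\beta-o_p(1)$. If the factors are also isotropic, principal components satisfy $\hat Q'QQ'\hat Q\to(1-1/\beta)I$.*

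*Proof.* The stacked global signal has Gram matrix $MnQS_TQ'$. The cross terms with the noise have spectral norm $O_p(\sqrt{MnT})$. By (10),

$$\mathcal W=\sqrt\alpha\,QSQ'+\mathcal W_0+o_p(1)$$

in spectral norm, where $\mathcal W_0$ is the version for pure noise.

The matrix $\mathcal W_0$ is orthogonally invariant. Since $MNp/T\to\infty$, its spectrum tends to the semicircle law (Bai and Yin, 1988), and its extreme eigenvalues tend to $\pm2$. For such a matrix, each eigenvalue $x>1$ of a fixed-rank perturbation produces an eigenvalue tending to $x+1/x$ (Benaych-Georges and Nadakuditi, 2011).

Put $\lambda=\sqrt\beta+1/\sqrt\beta$. Orthonormal eigenvectors $w_i$ whose eigenvalues tend to $\lambda$ satisfy $w_i=\sqrt\alpha\,(\lambda-\mathcal W_0)^{-1}QSQ'w_i+o_p(1)$. By invariance, $Q'(\lambda-\mathcal W_0)^{-2}Q\to(\beta-1)^{-1}I$. Thus $\alpha\,w_i'QS^2Q'w_j\to(\beta-1)1_{\{i=j\}}$. Finally, $\alpha S^2\preceq\beta I$, with equality in the isotropic case. ∎

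**Lemma 5.** *Let $A=(A_1,\dots,A_K)$ be fixed $N\times p$ matrices with $\|A_i\|_F^2=O(n)$, and let $Z$ be standard Gaussian. Then $\pi^\circ(A+Z)$ has mean $\pi(A)$ and variance at most $n^{2\ell}\{2\ell k_1^2\kappa^\ell+o(1)\}$.*

*Proof.* Let $\pi_d(Z)$ be the part of $\pi(A+Z)$ that is homogeneous of degree $d$ in $Z$. Then $\pi^\circ(A+Z)=\sum_d\pi_d^\circ(Z)$, where $\pi_d^\circ$ is the orthogonal projection of $\pi_d$ on the Hermite polynomials of degree $d$. The terms are orthogonal, and $\pi^\circ_0=\pi(A)$.

For $0<d<2\ell$, $\pi_d$ is a bounded combination of traces of products of $2\ell$ matrices, at least one of which is an $A_i$. Its gradient is a sum of products of $2\ell-1$ matrices that still contain an $A_i$. Bound that factor in Frobenius norm and the others in spectral norm. The Gaussian Poincaré inequality gives $\mathbb E(\pi^\circ_d)^2\le\operatorname{Var}\pi_d=O(n^{2\ell-1})$.

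For $d=2\ell$, put $z_{uv}=\sum_iZ_{i,uv}H_i$. These matrices are independent, and $\mathbb E(z_{uv}\otimes z_{uv})=\Theta(I)$. We have

$$\pi_{2\ell}(Z)=\sum\operatorname{tr}(z_{u_1v_1}z_{u_2v_1}'z_{u_2v_2}\cdots z_{u_1v_\ell}').$$

Terms with distinct $u$'s and distinct $v$'s are already Hermite polynomials. They correspond to cycles of length $2\ell$, each counted $2\ell$ times. Different cycles are orthogonal, and each has second moment $\|\Theta(I)\|_{(2\ell)}^{2\ell}\le k_1^2\kappa^\ell$. Together they contribute at most $2\ell n^{2\ell}k_1^2\kappa^\ell$.

The remaining terms give $O(n^{2\ell-1})$ Hermite polynomials, each orthogonal to all but $O(1)$ of the others. Their sum has second moment $O(n^{2\ell-1})$. ∎

**Proof of Theorem 1(ii) and (iii).** Part (ii) follows from Lemma 4.

For (iii), fix a net point $\tilde Q$. Put $\rho=\tilde Q'Q$, or $\rho=0$ if $\mathbf G=0$. By (10), the noiseless part $A$ of the argument of $\pi^\circ$ satisfies $n^{-\ell}\pi(A)=\|\Theta(\rho)\|_{(2\ell)}^{2\ell}+o_p(1)$. The error probabilities are uniform in $m$ and $\tilde Q$.

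For $\eta>0$ let $w=(2\ell k_1^2\kappa^\ell/\eta)^{1/2}+1$. By Lemma 5 and Chebyshev's inequality, each group's statistic differs from $\|\Theta(\rho)\|_{(2\ell)}^{2\ell}$ by more than $w$ with probability at most $2\eta$, for large $T$. By independence, the median does so with probability at most $(8\eta)^{M/2}$.

Choose the constants in the following order.

1. Take $\delta$ so small that $v:=(1-\delta)^2\kappa>\sqrt\kappa$.
2. Take $\eta$ so small that $(3/\delta)^{KT}(8\eta)^{M/2}\to0$.
3. Take $\ell$ so large that $w\le v^\ell/4$.

Then w.h.p. $|U(\tilde Q)-\|\Theta(\rho)\|_{(2\ell)}^{2\ell}|\le w$ on the whole net. Under the null hypothesis, $\max U\le w$. Under the alternative, some net point has $\|\rho-I\|_2\le\delta$, and there $\|\Theta(\rho)\|_2^2\ge v$ by Lemma 1. So $\max U\ge v^\ell-w\ge3w$, and the test with threshold $2w$ is consistent.

At the maximizer, $\hat\rho=\hat Q'Q$ satisfies $\|\Theta(\hat\rho)\|_{(2\ell)}^{2\ell}\ge v^\ell/2$. Therefore

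$$\|\Theta(\hat\rho)\|_2^2\ge(2k_1^2)^{-1/\ell}(1-\delta)^2\kappa. \tag{12}$$

The right side can be made arbitrarily close to $\kappa$. By compactness and the equality case of Lemma 1, $\hat\rho$ is then arbitrarily close to an orthogonal matrix. ∎

The next proofs use the following result of Benaych-Georges and Nadakuditi (2012). Let $Z$ be a standard Gaussian $N_*\times p_*$ matrix. Let $A$ be independent of $Z$, with bounded rank and $\|A\|_2^2/n_*\to b$. Then

$$\|A+Z\|_2^2=N_*+p_*+n_*(\bar b+1/\bar b)+o_p(n),\qquad \bar b=\max(b,1). \tag{13}$$

**Proof of Theorem 2.** Given $\mathbf G$, only group $m$ carries information on $R_m$. The Cauchy–Schwarz step in the proof of Theorem 1(i) gives

$$\mathbb E\|\hat R'R_m\|_F^2\le\sqrt{k_1}\,\big(\mathbb E\|\tilde R'R\|_F^2e^\omega\big)^{1/2},$$

with $\omega$ as in (6) and $\Xi\to\Theta(I)$. If $\kappa<1$, this tends to zero by Hölder's inequality and Lemma 2.

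Now let the factors be isotropic with $\kappa>1$. Compute the search estimator $\hat Q$ without group $m$. Up to an error of norm $o_p(\sqrt n)$,

$$\mathcal Y_m(\hat Q)=\sqrt{n/\theta}\,(I\otimes R_m)\,\Theta(\hat\rho)\,(I\otimes C_m)'+Z .$$

By (12), we may arrange that the squared spectral norm of the signal, divided by $n_*$, is close to $\sqrt\kappa>1$. By (13), $\|\mathcal Y_m\|_2-\|Z\|_2$ is then at least a positive multiple of $\sqrt n$ w.h.p. The leading left singular vector $\hat u$ therefore keeps $\|(I\otimes R_m)'\hat u\|_2$ bounded away from zero. Let the span of $\hat R$ contain the $k_1$ blocks of $\hat u$. The argument for $C_m$ is symmetric. ∎

**Proof of Theorem 3.** (i) The law of the Gram matrices is unchanged if each $C_m\otimes R_m$ is replaced by a uniform element of $\mathbb V(Np,K)$. In that model, (7) and Gaussian integration give

$$\mathbb E_0L_QL_{\tilde Q}\le\exp\{(1+o(1))M\|S\|_2^2\|\rho\|_F^2/2\}.$$

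This is $e^{O(M)}$, and $\|\rho\|_F^2\le-\log\det(I-\rho'\rho)$. So the proof of Theorem 1(i) and (iv) applies with no restriction on $\kappa$.

(ii) By Kunisky et al. (2019, Theorem 2.6), the supremum of $(\mathbb Ef)^2/\mathbb E_0f^2$ over polynomials of degree at most $\delta T$ is $\sum_{d\le\delta T}\mathbb E\Omega^d/d!$. Here $\Omega$ is the inner product of two independent signals. Given $\rho$, it is a sum of $M$ independent symmetric variables of the form (6), so its odd moments vanish.

By Lemma 2, $\mathbb E(\Omega^{2d}\mid\rho)/(2d)!$ is at most the coefficient of $x^d$ in $\det\{I-x\bar\Theta(\rho)'\bar\Theta(\rho)\}^{-M/2}$. Since $\|\cdot\|_{(2\ell)}\le\|\cdot\|_F$, this is at most the same coefficient of $(1-x\|\bar S\|_2^2\|\rho\|_F^2)^{-M/2}$.

Write $(y)_d$ for the rising factorial. By (7), $\mathbb E\|\rho\|_F^{2d}\le(2/\nu_T^2)^d(K^2/2)_d$. Also $(M/2)_d\le\{(M+\delta T)/2\}^d$ when $2d\le\delta T$. The supremum is therefore at most

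$$\sum_{d\ge0}\frac{(K^2/2)_d}{d!}\Big\{\frac{\|\bar S\|_2^2(M+\delta T)}{\nu_T^2}\Big\}^d .$$

This is bounded if $(\alpha+\delta)\|S\|_2^2<1$. ∎

From now on $S=\theta I$. Write $\operatorname{vec}(G_t)=\sqrt{n\theta/T}\,g_t$, and let $\mathbf g$ have rows $g_t'$.

**Lemma 6.** *Let $u=\operatorname{vec}(R)/\sqrt{k_1}$ and $v=\operatorname{vec}(C)/\sqrt{k_2}$. Let $\mathcal Y=\mu uv'+D+Z$, where $\mu^2=bn_*>0$, $\|D\|_F=o_p(\sqrt n)$, and $Z$ is standard Gaussian and independent of $(R,C)$. If $c<\min(1,1/b)$ and $c_0$ is large enough, then $W=W_c(\mathcal Y)$ satisfies*

$$\mu\sqrt K\,\mathbb E\langle W^i,R\mathsf e_jC'\rangle\to\frac{bc}{1-bc}1_{\{i=j\}},\qquad K\,\mathbb E\langle W^i,W^j\rangle\to\frac{c^2}{1-c^2}1_{\{i=j\}} .$$

*The variables $\mu\langle W^i,R\mathsf e_jC'\rangle$ and $\langle W^i,W^j\rangle$ are uniformly bounded.*

*Proof.* Boundedness follows from $\|W\|_2\le c_0n^{-1/2}$. Before truncation, $W_c(Y)$ is the upper right block of

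$$\mathcal R(Y)=\begin{pmatrix}\sqrt z\,I&-Y\\-Y'&\sqrt z\,I\end{pmatrix}^{-1}.$$

By (13), $\mathcal R$ has spectral norm $O(n^{-1/2})$ w.h.p. at $\mathcal Y$, at $\mathcal Y-D$ and at $Z$. So the truncation is inactive w.h.p. The resolvent identity gives

$$\|\mathcal R(\mathcal Y)-\mathcal R(\mathcal Y-D)\|_F=o_p(n^{-1/2}),\qquad \|\mathcal R(\mathcal Y)-\mathcal R(Z)\|_F=O_p(n^{-1/2}).$$

By the Marchenko–Pastur law and orthogonal invariance, bilinear forms of $\mathcal R(Z)$ in fixed unit vectors agree with those of $\operatorname{diag}(\mathsf m_1I,\mathsf m_2I)$ up to $o_p(n^{-1/2})$. With $y=\mathsf m_1\mathsf m_2$, the defining equations are $\sqrt z\,\mathsf m_1=1+p_*y$ and $\sqrt z\,\mathsf m_2=1+N_*y$. Hence $z=N_*+p_*+1/y+n_*^2y$. The branch that vanishes as $z\to\infty$ is $y=c/n_*$.

For fixed unit vectors $x_1,x_2$, the Woodbury formula now gives

$$x_1'Wx_2=\frac{\mu y}{1-\mu^2y}\,(x_1'u)(x_2'v)+o_p(n^{-1/2}).$$

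Take $x_1x_2'=\mathsf e_i\otimes R\mathsf e_jC'$. Its inner product with $uv'$ is $K^{-1/2}1_{\{i=j\}}$, and $\mu^2y=bc$. This proves the first limit.

The Marchenko–Pastur value of $\operatorname{tr}\{Z'Z(z-Z'Z)^{-1}\}$ is $n_*^2y$. Differentiating in $z$ gives $\|W_c(Z)\|_F^2\to-n_*^2\,dy/dz=c^2/(1-c^2)$. The law of $W_c(Z)$ is invariant under permutations and sign changes of block rows and block columns. This proves the second limit. ∎

We condition on the random rotation of the dates. It preserves Lemma 3. It also ensures that $|\mathcal J|^{-1}\sum_{t\in\mathcal J}g_tg_t'\to I$ for each of the finitely many date sets used. We say that $\hat Q\in\mathbb V(|\mathcal J|,K)$ has *overlap* $q$ if $|\mathcal J|^{-1/2}\hat Q'\mathbf g_{\mathcal J}\to\sqrt q\,I$ in probability.

**Lemma 7.** *Let $|\mathcal I|/M\to\sigma$ and $|\mathcal J\setminus\mathcal J_f|/T\to\tau$. Suppose that every estimator called in Step 2 has overlap $q>0$ and, given $\mathbf G$, depends only on its own subpanel. Put $b=\sqrt\kappa\,\tau q$, and let $c<\min(1,1/b)$. Then the output of Step 3 has overlap $\mathsf s/(1+\mathsf s)$, where*

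$$\mathsf s=a\kappa\sigma\tau q\,\frac{1-c^2}{(1-bc)^2}. \tag{14}$$

*Proof.* Fix $e$ and $f$, and condition on the estimator called for this pair. It is independent of the groups in $\mathcal I_e$. For those groups, the overlap assumption and (10) show that $\mathcal Y_m$ has the form in Lemma 6, uniformly in $m$, with $\mu^2=Kn\theta\tau q=bn_*$.

The groups in $\mathcal I_e$ are conditionally independent, and the variables in Lemma 6 are bounded. Their averages over $\mathcal I_e$ therefore converge in probability to the stated limits. Since there are finitely many folds, so do their averages over $\mathcal I$.

All the matrices $W_{mf}$, $m\in\mathcal I$, are independent of the noise at the dates in $\mathcal J_f$. Given these matrices, the noise terms in $s_t=(s_{ti})_i$ are independent Gaussian vectors for $t\in\mathcal J_f$. Their covariance is $V^2(I+o_p(1))$, where $V^2=|\mathcal I|c^2/\{K(1-c^2)\}$. The signal term is

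$$\frac{|\mathcal I|}{\mu\sqrt K}\,\frac{bc}{1-bc}\sqrt{\frac{n\theta}T}\,(I+o_p(1))\,g_t=V(\sqrt{\mathsf s}\,I+o_p(1))\,g_t .$$

Let $P_m$ project on the space of bounded dimension in Lemma 3. Then $\|P_mW^i_{mf}\|_F^2=O(1/n)$, so

$$\sum_{t\in\mathcal J_f}\Big(\sum_m\langle W^i_{mf},\Delta_{mt}\rangle\Big)^2\le\|\boldsymbol\Delta\|_2^2\sum_m\|P_mW^i_{mf}\|_F^2=o_p(TV^2).$$

Thus on each fold

$$s_t/V=\sqrt{\mathsf s}\,g_t+\xi_t+\text{remainder}, \tag{15}$$

where the $\xi_t$ are independent $N(0,I)$ vectors and the remainder has average square $o_p(1)$. The law of large numbers on each fold gives the claim. ∎

**Proof of Theorem 4.** First take $\sigma=\tau=1$ and $c=b$ in (14). The overlap is then updated by the increasing map

$$\chi(q)=\frac{a\kappa q}{1-\kappa q^2+a\kappa q},\qquad \kappa q^2<1 .$$

For $q>0$, we have $\chi(q)>q$ exactly when $\kappa(q^2-aq+a)>1$. This holds on $(0,q_0]$, where $q_0=1-1/\beta$. Hence $q_*>q_0$.

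If $q_*<1$, then $\kappa q_*^2<1$, and the iterates from $q_0$ increase to $q_*$. If $q_*=1$, the iterates either increase to 1 or reach a value with $b=\sqrt\kappa\,q\ge1$. In the second case, (14) tends to infinity as $c\uparrow1/b$. In all cases, finitely many admissible constants $c$ lead to an overlap above $q_*-\varepsilon/3$.

Fix that depth and those constants. As $B\to\infty$, all fractions $\sigma,\tau$ in the recursion tend to one. By continuity, a large fixed $B$ keeps the constants admissible and loses at most $\varepsilon/3$.

Lemma 4 applies to each subpanel in Step 1, with $\sigma\tau\beta$ in place of $\beta$. Some orthogonal matrix in the net therefore gives overlap $1-1/(\sigma\tau\beta)$. That matrix depends only on the subpanel and on $\mathbf G$. Lemma 7 then applies inductively, so one of the candidates has accuracy at least $q_*-2\varepsilon/3-o_p(1)$.

For each candidate, the selection statistic divided by the number of reserved groups equals

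$$KNp+n\theta K\mathcal A(\hat Q)+o_p(n).$$

This holds simultaneously for all candidates. Indeed, (10) bounds the effect of $\boldsymbol\Delta$ uniformly. The noise part has conditional variance $O_p(n^2/M)$, and there are only $(\log T)^{O(1)}$ candidates. The selected candidate thus has accuracy at least $q_*-\varepsilon$ w.h.p.

Finally, on $[0,1)$ the function $q^2-aq+a$ exceeds 1 if $a\ge2$, and has minimum $a(4-a)/4$ if $a<2$. This gives the last assertion. ∎

Put $\phi(q)=-\frac14\log(1-\kappa q^2)$. The next lemma is the analogue, for our loadings, of the likelihood ratio limit of Johnstone and Onatski (2020).

**Lemma 8.** *Let $A=(\sqrt{\theta q}\,\mathsf e_i)_{i\le K}$ with $\kappa q^2<1$, and let $A^{(n)}\to A$. Then $\mathbb E_0(L_{A^{(n)}}-L_A)^2\to0$. Under pure noise, $\log L_A\Rightarrow N\{-\phi(q),2\phi(q)\}$. Consequently $\mathbb E_0L_{A^{(n)}}\log L_{A^{(n)}}\to\phi(q)$.*

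*Proof.* For independent copies $R_1,R_2,\dots$, the matrices $\sqrt N\,R_i'R_j$, $i<j$, converge jointly to independent standard Gaussian matrices. This follows from the polar decomposition and the central limit theorem. All moments converge by (7), and the same holds for $C$. By (6) and the uniform integrability in Lemma 2, the quantities $\mathbb E_0L_{A^{(n)}}^2$, $\mathbb E_0L_{A^{(n)}}L_A$ and $\mathbb E_0L_A^2$ have the same finite limit. This proves the first claim.

Expand $L_{xA}=1+\sum_{d\ge1}L_dx^d$, where $L_d$ lies in the span of the Hermite polynomials of degree $d$. We have

$$\mathbb E_0\prod_iL_{x_iA}=\mathbb E\exp\Big\{n\theta q\sum_{i<j}x_ix_j\operatorname{tr}(R_i'R_j)\operatorname{tr}(C_i'C_j)\Big\}.$$

Coefficient by coefficient, this tends to $\prod_{i<j}(1-\kappa q^2x_i^2x_j^2)^{-1/2}$. The limit is the corresponding mixed moment of $\exp\{\mathcal G(x)-\operatorname{Var}\mathcal G(x)/2\}$, where

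$$\mathcal G(x)=\sum_{\ell\ge1}(\kappa q^2)^{\ell/2}x^{2\ell}\zeta_\ell/\sqrt{2\ell}$$

and the $\zeta_\ell$ are independent $N(0,1)$ variables.

The coefficients of the formal series $\log L_{xA}$ are polynomials in the $L_d$. They therefore converge in moments, and hence in law, to the Gaussian coefficients of $\mathcal G-\operatorname{Var}\mathcal G/2$. The $L_d$ are in turn polynomials in these coefficients, so they converge jointly in law.

For $x>1$ close to 1, orthogonality and Lemma 2 give $\sum_{d>D}\mathbb E_0L_d^2\le x^{-2D}\mathbb E_0L_{xA}^2=O(x^{-2D})$. We may thus evaluate the series at $x=1$, where $\operatorname{Var}\mathcal G(1)=2\phi(q)$. The last claim follows from boundedness in $L^2$. ∎

**Proof of Theorem 5.** The $g_t$ are now independent $N(0,I)$ vectors. For $h>0$, reveal in addition $\tilde g_t=\sqrt h\,g_t+\zeta_t$, with independent standard Gaussian $\zeta_t$. With $\mathsf I$ denoting mutual information, define

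$$q_T(h)=1-\frac{\mathbb E\|\mathbf g-\mathbb E(\mathbf g\mid X,\tilde{\mathbf g})\|_F^2}{KT},\qquad \iota_T(h)=\frac{\mathsf I(\mathbf g;X\mid\tilde{\mathbf g})}{KT}.$$

For $x\ge0$, let $q(x,h)\in(0,1)$ solve

$$\frac q{1-q}=h+2x\phi'(q). \tag{16}$$

This is equivalent to $1=h(1-q)/q+x\kappa(1-q)/(1-\kappa q^2)$. Since $\kappa<1$, the right side decreases from $\infty$ to 0 with a negative derivative. So the solution is unique and smooth. Also $q(0,h)=h/(1+h)$, and $q(a,h)\downarrow q_*$ as $h\downarrow0$.

*An attainable overlap.* Run the recursion on the first $xKT+O(1)$ groups, with two changes. Start from the orthonormalized $\tilde{\mathbf g}$. In Step 3, replace $s_t$ by $\sqrt{\mathsf s}\,s_t/V+\sqrt h\,\tilde g_t$.

The independence properties used in Lemma 7 still hold. By (15), the new overlap is $(h+\mathsf s)/(1+h+\mathsf s)$. At $\sigma=\tau=1$ and $c=b$ we have $\mathsf s=2x\phi'(q)$, so the iterates converge to the solution of (16). As in the proof of Theorem 4, overlaps arbitrarily close to $q(x,h)$ are attained. Using $\sqrt{qT}\,\hat Q$ as an estimator of $\mathbf g$ gives

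$$\liminf q_T(h)\ge q(a,h). \tag{17}$$

*An upper bound on the information.* Let $m=\lceil xKT\rceil$. Let $\mathcal F$ be generated by $\tilde{\mathbf g}$ and the first $m-1$ groups. With $\mathbb P_0$ the law of pure noise,

$$\mathsf I(\mathbf g;\mathbf X_m\mid\mathcal F)=\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf X_m\mid\mathbf g}\|\mathbb P_0)-\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf X_m\mid\mathcal F}\|\mathbb P_0).$$

Consider the first term. Given $\mathbf g$, the statistic $\mathbf X_mQ$ is sufficient. When $S_T$ lies in a small fixed neighbourhood of $S$, the divergence is bounded by Lemma 2, and it tends to $\phi(1)$ in probability by Lemma 8. Outside that neighbourhood it is at most $\|\mathbf G\|_F^2/2$. This event has probability exponentially small in $T$, so it contributes $o(1)$ by Condition 1.

For the second term, take an $\mathcal F$-measurable $\hat Q$ with overlap $q$ close to $q(x,h)$. Given $\mathcal F$ and $\mathbf g$, the list $(X_m(\hat Q_{\cdot i}))_i$ has likelihood ratio $L_{A^{(n)}}$, where $A^{(n)}$ tends in probability to the list $A$ of Lemma 8. Apply (11) given $\mathcal F$, with $\varphi$ equal to $\log L_A$ clipped at a fixed level. By Lemma 8, the resulting lower bound tends to $\phi(q)$ as $T\to\infty$ and then the level increases.

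The chain rule and the reverse Fatou lemma now give

$$\limsup\iota_T(h)\le\iota(h):=\int_0^a\big[\phi(1)-\phi\{q(x,h)\}\big]\,dx. \tag{18}$$

*Comparison of areas.* Differentiating (16) gives $\partial_xq=2\phi'(q)\,\partial_hq$. Hence

$$\iota'(h)=-\tfrac12\Big\{q(a,h)-\frac h{1+h}\Big\},\qquad \iota(\infty)=0 .$$

In a Gaussian channel, the derivative of the mutual information in $h$ is half the minimum mean squared error (Guo et al., 2005). Apply this to

$$\mathsf I(\mathbf g;X\mid\tilde{\mathbf g})=\mathsf I(\mathbf g;X)+\mathsf I(\mathbf g;\tilde{\mathbf g}\mid X)-\mathsf I(\mathbf g;\tilde{\mathbf g}).$$

It gives $\iota_T'(h)=-\frac12\{q_T(h)-h/(1+h)\}$. Since $\iota_T\ge0$, (18) implies, for $h_2>2h_1>0$,

$$\limsup\int_{h_1}^{h_2}\{q_T(h)-q(a,h)\}\,dh\le2\iota(h_2).$$

By (17) and Fatou's lemma, the same bound holds for the integral over $[h_1,2h_1]$. Let $h_2\to\infty$. Both $q_T$ and $q(a,\cdot)$ are nondecreasing, so $\limsup q_T(h_1)\le q(a,2h_1)$.

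Finally, let $\hat Q$ be any estimator based on $X$ alone. The estimator $\hat Q\hat Q'\tilde{\mathbf g}/\sqrt{h_1}$ of $\mathbf g$ has mean squared error $KT-\mathbb E\|\hat Q'\mathbf g\|_F^2+K^2/h_1$. Therefore $\mathbb E\mathcal A(\hat Q)\le q_T(h_1)+o(1)$. Let $T\to\infty$ and then $h_1\downarrow0$. ∎
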